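\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[T1]{fontenc}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{counterexample}[thm]{Counterexample}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathscr E}
\newcommand{\D}{\mathscr D}
\newcommand{\K}{\mathscr K}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cp}{Cap}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\title{\bf Continuity of $L^2$ diffusions on Gaussian path space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine when the $L^2$ Dirichlet form of a continuous
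Volterra--Gaussian process, assumed closable, is quasi-regular on the space of
continuous paths. This happens if and only if an explicit function $\Theta$, built from
the kernel, is finite and continuous. Otherwise the stationary diffusion leaves path
space at a residual set of times of Hausdorff dimension one, and this occurs already for
a Gaussian martingale. At Baire-generic times, the local oscillation of the state is
everywhere comparable to that of $\Theta$, with universal constants. Our capacity
estimate also gives quasi-regularity in the uniform topology for the $L^2$ form of Wiener
measure on a complete Riemannian manifold with Ricci curvature bounded below.
\end{abstract}

\section{Introduction}

Fix $T>0$ and a real Brownian motion $B$ on a probability space
$(\Omega,\mathscr F,\PP)$. We study continuous Gaussian processes
\[
B^F_t=\int_0^TF(t,s)\dd B_s,\qquad t\in[0,T],
\]
with $F$ deterministic and $B^F_0=0$. The main case is that of a Volterra kernel, for
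which $F(t,s)=0$ when $s>t$. The kernel $K_H$ of fractional Brownian motion $B^H$ is an
example. Write $\mu^F$ for the law of $B^F$ on $W_T=C([0,T];\R)$, and regard $W_T$ as a
subset of $L^2=L^2([0,T];\mathrm dt)$. A cylinder function has the form
\[
G(\gamma)=f\Big(\int_0^Tg_1(s,\gamma_s)\dd s,\dots,\int_0^Tg_m(s,\gamma_s)\dd s\Big),
\]
where $f\in C^1_b(\R^m)$, the functions $g_i$ and $\partial_2g_i$ are continuous, and
$\partial_2g_i$ is bounded. Its $L^2$-gradient is
$DG(\gamma)(s)=\sum_i\partial_if\,\partial_2g_i(s,\gamma_s)$, and the $L^2$ form is
\[
\E_{L^2}(G,G)=\int_{W_T}\|DG\|_2^2\dd\mu^F .
\]

For Volterra kernels, Wu--Wen \cite{WW} proved that $\E_{L^2}$ is closable exactly when
the Cameron--Martin space $\HH^F$ is dense in $L^2$, and that it then satisfies a
logarithmic Sobolev inequality; see also Chen--Sun--Wu \cite{CSW}. We assume this density
throughout. The damped and Ornstein--Uhlenbeck forms of \cite{WW} are quasi-regular on
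$W_T$ whenever they are closable. For $\E_{L^2}$, quasi-regularity is proved there after
the state space has been enlarged to $L^2$. One obtains a stationary diffusion
$(X_\tau)_{\tau\ge0}$ in $L^2$ whose state at each fixed time is almost surely a
continuous path. We ask whether the enlargement is needed: \emph{for which kernels does
the $L^2$ diffusion live on path space?}

The answer is expressed through the functions
\begin{align}
\rho(t,\eps)^2&=\inf_{g\in L^2}\Big\{\EE\big(B^F_t-\ip g{B^F}\big)^2+\eps\|g\|_2^2\Big\},
\label{rho}\\
\Theta(t)&=\sum_{j\ge0}2^{j/2}\rho\big(t,2^{-2^j}\big).\label{Theta}
\end{align}
Here $\rho(t,\eps)$ is the error in estimating $B^F_t$ from the whole path observed in
white noise of intensity $\eps$. We prove that $\E_{L^2}$ is quasi-regular on $W_T$ if and
only if $\Theta$ is finite and continuous (Theorem \ref{criterion}). More precisely, for a
residual set of times $\tau$, the oscillation of $X_\tau$ at every point is comparable to
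that of the deterministic function $\Theta$ (Theorem \ref{oscillation}).

Both alternatives occur. The criterion holds for all processes with stationary increments
and all convolution kernels, provided the process is continuous on some interval
$[0,T']$ with $T'>T$. For a time change of $B^H$, it holds if and only if Lebesgue measure
plus an atom at $0$ is a majorizing measure. It fails for the martingale
\begin{equation}\label{mart}
B^F_t=\int_0^t\frac{\mathrm dB_s}{\sqrt{1-s}\,\big(1-\log(1-s)\big)},\qquad 0\le t\le1 .
\end{equation}
If $\HH^F$ is uniformly dense in the paths starting at $0$, the criterion holds for a dense
set of time changes and fails for a residual set.

Driver--R\"ockner \cite{DR} and R\"ockner--Schmuland \cite{RS} proved tightness of
capacities by using that distance functions have bounded gradient. The uniform distance
does not have a bounded $L^2$-gradient. Accordingly, R\"ockner--Wu--Zhu--Zhu \cite{RWZZ}
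and Chen--Wu--Zhu--Zhu \cite{CWZZ} constructed $L^2$ diffusions over manifolds on
completions of path space for integral distances. Under power-type moment bounds, joint
continuity can be obtained from Kolmogorov's criterion, as in Bounebache--Zambotti
\cite{BZ}.

On the Gaussian side, convergence of \eqref{Theta} at a single $t$ is the classical test
for continuity of the scalar process $\tau\mapsto X_\tau(t)$; see Marcus--Shepp \cite{MS}.
Ornstein--Uhlenbeck processes in $\ell^p$ were treated by
Iscoe--Marcus--McDonald--Talagrand--Zinn \cite{IMMTZ} and Fernique \cite{F92}, and
translation-invariant heat equations by Foondun--Khoshnevisan--Nualart \cite{FKN}. The
closest earlier work is that of Fernique \cite{F90}, who used majorizing measures to reduce
the continuity of vector-valued Gaussian processes to conditions on their scalar
projections; see also Talagrand \cite{T96}. We follow this idea. What we add is the
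two-sided pointwise description of the states when continuity fails, a capacity estimate
that needs no Gaussian dynamics, and the resulting classification of kernels and time
changes.

Section 2 collects the properties of $\rho$ and of the diffusion. Section 3 contains the
capacity estimate, the oscillation theorem and the criterion. In Section 4 we apply the
criterion to classes of kernels and to time changes. Section 5 treats Riemannian path
space.

\section{The kernel and the $L^2$ diffusion}

Put $\phi_t=F(t,\cdot)$ and $K_Fu(t)=\ip{\phi_t}u$. Let $\K_F^*$ be the adjoint of $K_F$ in
$L^2$, and give $\HH^F=K_F(L^2)$ the quotient norm. Our standing assumptions are:
\begin{enumerate}
\item[(A1)] $F$ is measurable, $\phi_t\in L^2$ for every $t$, and $\phi_0=0$;
\item[(A2)] $B^F$ has a continuous version;
\item[(A3)] $\HH^F$ is dense in $L^2$.
\end{enumerate}
The Volterra property will not be used. We write
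\[
d(s,t)=\|\phi_t-\phi_s\|_2,\quad C_T=\sup_t\|\phi_t\|_2^2,\quad
\sigma(g)=\|\K_F^*g\|_2,\quad \eps_j=2^{-2^j}.
\]
Thus $\sigma(g)^2=\Var\ip g{B^F}$ and $\eps_{j+1}=\eps_j^2$. By (A2), $d$ is continuous and
$C_T<\infty$. The closed $d$-ball is denoted by $U(t,r)$, and the Lebesgue measure of $A$
by $|A|$. The letter $I$ always denotes a nonempty relatively open subinterval of $[0,T]$.

\subsection{The functions $\rho$ and $\Theta$}

The covariance operator $Q=K_F\K_F^*$ has the continuous kernel
$R(t,s)=\ip{\phi_t}{\phi_s}$, and it is injective by (A3). Let $(e_k)$ be an orthonormal
basis of continuous eigenfunctions, with eigenvalues $\lambda_k>0$. The functions
$\psi_k=\sqrt{\lambda_k}\,e_k$ form an orthonormal basis of $\HH^F$, and
$R(t,s)=\sum_k\psi_k(t)\psi_k(s)$ by Mercer's theorem. Define
\[
g_{t,j}=(Q+\eps_j)^{-1}R(t,\cdot),\qquad A_j\gamma(t)=\ip{g_{t,j}}\gamma,\quad\gamma\in L^2.
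\]
The function $g_{t,j}$ is continuous, because $\eps_jg_{t,j}=R(t,\cdot)-Qg_{t,j}$. Since
$A_j=Q(Q+\eps_j)^{-1}$, we have $A_j\gamma\in W_T$ and $A_j\gamma\to\gamma$ in $L^2$ for
every $\gamma\in L^2$.

\begin{lem}\label{basic}
We have
\begin{equation}\label{dual}
\rho(t,\eps)^2=\sum_k\frac{\eps\,\psi_k(t)^2}{\lambda_k+\eps}
=\sup_{0\ne h\in\HH^F}\frac{h(t)^2}{\|h\|_{\HH^F}^2+\eps^{-1}\|h\|_2^2}.
\end{equation}
The function $\rho(\cdot,\eps)$ is continuous and decreases uniformly to $0$ as
$\eps\downarrow0$. Moreover, $g_{0,j}=0$ and
\begin{equation}\label{gest}
\begin{gathered}
\|g_{t,j}-g_{s,j}\|_2\le\frac{d(s,t)}{2\sqrt{\eps_j}},\qquad
\sigma(g_{t,j}-g_{s,j})\le d(s,t),\\
\sigma(g_{t,j+1}-g_{t,j})\le\rho(t,\eps_j).
\end{gathered}
\end{equation}
\end{lem}

\begin{proof}
For $g=\sum a_ke_k$, the expression in \eqref{rho} equals
$\sum_k[(\psi_k(t)-\sqrt{\lambda_k}a_k)^2+\eps a_k^2]$. Minimizing each term gives the first
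identity. For $h=\sum h_k\psi_k$, the denominator in \eqref{dual} is
$\sum(1+\lambda_k/\eps)h_k^2$, so the Cauchy--Schwarz inequality and its equality case give
the second. As $d(s,t)^2=\sum(\psi_k(t)-\psi_k(s))^2$, the function $\rho(\cdot,\eps)$ is
$1$-Lipschitz for $d$. It decreases to $0$ pointwise, hence uniformly by Dini's theorem.

The coefficients of $g_{t,j}$ are $\sqrt{\lambda_k}\psi_k(t)/(\lambda_k+\eps_j)$, and
$\sigma(g)^2=\sum\lambda_ka_k^2$. Hence \eqref{gest} follows from
\[
\frac{\lambda}{(\lambda+\eps)^2}\le\frac1{4\eps},\qquad \frac\lambda{\lambda+\eps}\le1,\qquad
0\le\frac\lambda{\lambda+\eps_{j+1}}-\frac\lambda{\lambda+\eps_j}
\le\frac{\eps_j}{\lambda+\eps_j}\le1.\qedhere
\]
\end{proof}

It follows that $\Theta:[0,T]\to[0,\infty]$ is lower semicontinuous. Its oscillation at $t$
is
\[
\omega(t)=\limsup_{s\to t}\Theta(s)-\Theta(t),
\]
with the convention $\omega(t)=\infty$ if $\Theta(t)=\infty$. Thus $\omega\equiv0$ if and
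only if $\Theta$ is finite and continuous. Put
$\Theta_n(t)=\sum_{j\ge n}2^{j/2}\rho(t,\eps_j)$. The partial sums of \eqref{Theta} are
continuous, so $\inf_{I\ni t}\sup_I\Theta_n=\omega(t)+\Theta_n(t)$. Therefore
\begin{equation}\label{omega}
\omega(t)=\inf_{I\ni t}\omega(I),\qquad\text{where }\ \omega(I):=\inf_n\sup_I\Theta_n .
\end{equation}

\subsection{The diffusion and its capacity}

Consider a symmetric Dirichlet form $\E$ on $L^2(E;\mu)$, where $E$ is Polish, $\mu$ is a
probability measure, $1\in\D(\E)$ and $\E(1,1)=0$. For open $O\subset E$, let
\[
\Cp(O)=\inf\{\E(u,u)+\mu(u^2):u\in\D(\E),\ u\ge1\ \mu\text{-a.e. on }O\}.
\]
This extends to a countably subadditive outer capacity. Each concrete form below has a core
of continuous functions, countably many of which separate points. Such a form is
quasi-regular on $E$ if and only if $\Cp(E\setminus K_n)\to0$ for some compact sets $K_n$;
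see \cite[Sections III.2 and IV.3]{MR}.

On $E=L^2$, the closure of $\E_{L^2}$ is local and quasi-regular; see
\cite[Theorem 3.7]{WW}, and \cite[Section IV.4]{MR} for general gradient forms. Let $X$ be
the associated diffusion with initial law $\mu^F$. It is stationary and has continuous paths
in $L^2$. The capacity of an open set $O$ equals $\EE e^{-\zeta}$, where $\zeta$ is its
hitting time. Hence
\begin{equation}\label{hit}
\PP(X_\tau\in O\text{ for some }\tau\le b)\le e^b\,\Cp(O),\qquad b>0.
\end{equation}

Put $\xi_k(\gamma)=\lambda_k^{-1/2}\ip{e_k}\gamma$. Gaussian integration by parts along the
$e_k$ shows that a finite product of Hermite polynomials of degrees $n_k$ in the $\xi_k$ is
an eigenfunction of the generator, with eigenvalue $-\sum n_k/\lambda_k$. These products are
total in $L^2(\mu^F)$. So the $\xi_k(X_\tau)$ are independent stationary Gaussian processes
with covariances $e^{-|\tau-\tau'|/\lambda_k}$.

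For fixed $\tau$ we have $X_\tau\in W_T$ almost surely, and
$X_\tau(t)=\sum\xi_k(X_\tau)\psi_k(t)$ in $L^2(\PP)$. Since
$\frac x{1+x}\le1-e^{-x}\le\frac{2x}{1+x}$ for $x\ge0$, \eqref{dual} gives
\begin{equation}\label{incr}
2\rho(t,|\tau-\tau'|)^2\le\EE\big(X_\tau(t)-X_{\tau'}(t)\big)^2\le4\rho(t,|\tau-\tau'|)^2.
\end{equation}

\subsection{Majorizing measures}

For a finite measure $m$ on $[0,T]$ of mass at least $1$, put
\[
r^m_j(t)=\min\{r\ge0:m(U(t,r))\ge\eps_j\}.
\]
We call $m$ \emph{majorizing} if $\sum_j2^{j/2}r^m_j(t)$ converges uniformly in $t$. This is
the discrete form of the usual condition
\[
\lim_{\delta\downarrow0}\sup_t\int_0^\delta\sqrt{\log^+\frac1{m(U(t,r))}}\dd r=0 .
\]
Indeed, $r<r_j^m(t)$ exactly when $2^j<\log_2(1/m(U(t,r)))$. Hence the integral is comparable
to $\sum_j2^{j/2}(r^m_j(t)\wedge\delta)$, up to an additive term $O(\delta)$.

We use the following two forms of Talagrand's theorem \cite{T87}; for the formulation (T1)
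see \cite[Chapter 2]{T14}.
\begin{enumerate}
\item[(T1)] There is a universal constant $L$ with this property. Let $(Y_\tau)_{\tau\in S}$
be a centered Gaussian process with canonical metric $d_Y$, and suppose that
$M_Y=\sup\{\EE\max_DY:D\subset S\text{ finite}\}$ is finite. Then there are sets
$S_j\subset S$ with at most $1/\eps_j$ points such that
$\sum_{j\ge0}2^{j/2}d_Y(\tau,S_j)\le LM_Y$ for all $\tau\in S$.
\item[(T2)] A centered Gaussian process with continuous paths on a compact interval has a
majorizing probability measure.
\end{enumerate}

\begin{lem}\label{nets}
There are sets $\Lambda_j\subset[0,T]$ with at most $1/\eps_j$ points such that, with
$q_j(t)=d(t,\Lambda_j)+2^{-j}$, the numbers
$\eta_n=\sup_t\sum_{j\ge n}2^{j/2}q_j(t)$ are finite and tend to $0$.
\end{lem}

\begin{proof}
Take $m$ from (T2), fix $j$, and consider the balls $U(t,r_j^m(t)+2^{-j})$. Choose them one at
a time, each disjoint from those already chosen, and with radius at most twice the infimum of
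the radii still available. Each ball has mass at least $\eps_j$, so the procedure stops after
at most $1/\eps_j$ steps. Let $\Lambda_j$ be the set of centers. The ball around any $t$ meets
a chosen ball of at most twice its radius. Hence $d(t,\Lambda_j)\le3(r_j^m(t)+2^{-j})$.
\end{proof}

We fix these sets, and let $\pi_jt$ be a point of $\Lambda_j$ nearest to $t$.

\section{Quasi-regularity on path space}

In this section we bound the oscillation of the states from above and from below, and then
deduce the criterion.

\subsection{A capacity estimate}

Define finite sets of continuous functions by
\[
V_j=\{0\}\cup\{g_{s,i}:s\in\Lambda_j\cup\Lambda_{j+1},\ 0\le i\le j+1\}.
\]
Let $\Gamma_n$ be the set of all $\gamma\in L^2$ such that
\[
|\ip g\gamma|\le8\cdot2^{j/2}\big(\sigma(g)+2^{-j}\big)
\qquad\text{for all }j\ge n\text{ and }g\in V_j-V_j .
\]
These sets are closed in $L^2$ and increase with $n$.

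\begin{lem}\label{chain}
There are constants $C_n<\infty$ such that every $\gamma\in\Gamma_n$ satisfies
\begin{equation}\label{envelope}
|\gamma-A_n\gamma|\le8\Theta_n+32\eta_n\quad\text{a.e.},\qquad\|A_n\gamma\|_\infty\le C_n.
\end{equation}
If $\Theta$ is finite and continuous, then $\Gamma_n$ is a compact subset of $W_T$.
\end{lem}

\begin{proof}
Fix $t$ and $N\ge n$. By \eqref{gest}, $g_{\pi_jt,N}\to g_{t,N}$ in $L^2$ as $j\to\infty$. So
\[
A_N\gamma(t)-A_n\gamma(\pi_nt)=\sum_{j\ge n}\ip{v_j}\gamma,\qquad
v_j=g_{\pi_{j+1}t,(j+1)\wedge N}-g_{\pi_jt,j\wedge N}.
\]
Here $v_j\in V_j-V_j$, and \eqref{gest} gives
\[
\sigma(v_j)+2^{-j}\le q_j(t)+q_{j+1}(t)+1_{\{j<N\}}\rho(t,\eps_j).
\]
Hence $|A_N\gamma(t)-A_n\gamma(\pi_nt)|$ is at most $8\Theta_n(t)+16\eta_n$, and at most
$16\eta_n$ when $N=n$. Subtracting, we get $|A_N\gamma-A_n\gamma|\le8\Theta_n+32\eta_n$. Letting
$N\to\infty$ along an a.e.\ convergent subsequence proves the first bound. The second follows
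from the case $N=n$ and from $|A_n\gamma(\pi_nt)|\le8\cdot2^{n/2}(\sqrt{C_T}+1)$.

Suppose that $\Theta$ is finite and continuous. Then $\Gamma_n$ is bounded in $L^\infty$, and
$\|\Theta_N\|_\infty\to0$ by Dini's theorem. Since $\Gamma_n\subset\Gamma_N$, \eqref{envelope}
shows that $A_N\gamma\to\gamma$ in $L^\infty$, uniformly over $\gamma\in\Gamma_n$. Each set
$A_N\Gamma_n$ is bounded and equicontinuous by \eqref{gest}. Thus $\Gamma_n$ is a closed and
totally bounded subset of $W_T$.
\end{proof}

The next estimate is stated for measures that need not be Gaussian.

\begin{thm}[\textbf{Capacity estimate}]\label{capacity}
Let $\mu$ be a probability measure on a Polish space $E$, let $\E$ be a symmetric Dirichlet form
on $L^2(E;\mu)$, and let $\iota:E\to L^2$ be continuous. Put $\ell_g=\ip g{\iota(\cdot)}$. Assume
that there is a constant $C$ such that, for all $g\in C([0,T])$, $\chi\in C^1_b(\R)$ and $u>0$,
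\begin{gather}
\chi(\ell_g)\in\D(\E),\qquad
\E\big(\chi(\ell_g),\chi(\ell_g)\big)\le\|g\|_2^2\,\mu\big(\chi'(\ell_g)^2\big),\label{B1}\\
\mu\big(|\ell_g|>u\,\sigma(g)\big)\le Ce^{-u^2/2}.\label{B2}
\end{gather}
Then $\Cp(E\setminus\iota^{-1}\Gamma_n)\to0$. In particular, this holds for $\E_{L^2}$ and
$\mu^F$, with $E=L^2$ or $E=W_T$.
\end{thm}

\begin{proof}
Choose a $C^1$ function $\chi:\R\to[0,1]$ with $\chi=0$ on $[-1,1]$, $\chi=1$ outside $[-2,2]$
and $|\chi'|\le2$. Let $g\in V_j-V_j$ and $b=4\cdot2^{j/2}(\sigma(g)+2^{-j})$. Then
$b^2\ge16\cdot2^{-j}$, and $\|g\|_2^2\le C_T\eps_j^{-2}$ by \eqref{gest}. The test function
$\chi(\ell_g/b)$ gives
\[
\Cp(|\ell_g|>2b)\le\Big(1+\frac{4\|g\|_2^2}{b^2}\Big)\mu(|\ell_g|>b)
\le C\big(1+C_T2^j\eps_j^{-2}\big)e^{-8\cdot2^j}.
\]
Now $e^{-8\cdot2^j}\le\eps_j^8$, and $V_j$ has at most $3(j+2)\eps_j^{-2}$ elements. By
subadditivity,
\[
\Cp(E\setminus\iota^{-1}\Gamma_n)\le9C\sum_{j\ge n}(j+2)^2(1+C_T2^j)\,\eps_j^2
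\longrightarrow0.\qedhere
\]
\end{proof}

\subsection{The oscillation theorem}

For $\gamma\in L^2$, put
\[
\osc_I\gamma=\operatorname*{ess\,sup}_I\gamma-\operatorname*{ess\,inf}_I\gamma,\qquad
\osc(\gamma,t)=\inf_{I\ni t}\osc_I\gamma .
\]
The map $\osc_I$ is lower semicontinuous on $L^2$, since it is the supremum of the differences
of the averages of $\gamma$ over two subsets of $I$ of positive measure.

\begin{thm}[\textbf{Oscillation theorem}]\label{oscillation}
There is a universal constant $c>0$ such that the following hold.

$(1)$ Almost surely, $\osc(X_\tau,t)\le16\,\omega(t)$ for all $\tau\ge0$ and $t\in[0,T]$.

$(2)$ Let $0<\beta\le1$, and let $S\subset[0,\infty)$ be the support of a nonzero measure $\nu$
with $\nu(J)\le C|J|^\beta$ for all intervals $J$. Almost surely, for all $\tau$ in a dense
$G_\delta$ subset of $S$,
\[
\osc(X_\tau,t)\ge c\sqrt\beta\,\omega(t)\qquad\text{for all }t\in[0,T].
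\]

In particular, almost surely, $c\,\omega\le\osc(X_\tau,\cdot)\le16\,\omega$ on $[0,T]$ for a
residual set of times $\tau\ge0$.
\end{thm}

\begin{proof}
\textbf{The upper bound.} By Theorem \ref{capacity} and \eqref{hit}, almost surely every
$X_\tau$ belongs to some $\Gamma_n$. If $\gamma\in\Gamma_n$ and $N\ge n$, then \eqref{envelope}
gives
\[
\osc_I\gamma\le\osc_I(A_N\gamma)+16\sup_I\Theta_N+64\eta_N .
\]
Shrink $I$ to $t$, then let $N\to\infty$ and use \eqref{omega}.

\textbf{A lower bound in expectation.} Let $J$ be a compact interval with $\nu(J)>0$. Fix $t$ and
consider $Y_\tau=X_\tau(t)$ for $\tau\in S\cap J$. We claim that
\begin{equation}\label{lower}
M_Y\ge c_1\Theta_{n(J)}(t),\qquad c_1=L^{-1}\sqrt{\beta/8},
\end{equation}
with $n(J)$ independent of $t$. We may assume $M_Y<\infty$ and take the sets $S_j$ from (T1). Let
$p$ be the integer with $2/\beta\le2^p<4/\beta$. The points within Euclidean distance
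$\eps_{j+p}=\eps_j^{2^p}$ of $S_j$ have $\nu$-measure at most
\[
\eps_j^{-1}C(2\eps_{j+p})^\beta\le2C\eps_j .
\]
This is at most $\nu(J)/2$ for $j\ge j_0$, where $j_0$ does not depend on $t$. At all other points
of $S\cap J$, \eqref{incr} gives $d_Y(\tau,S_j)\ge\sqrt2\,\rho(t,\eps_{j+p})$. Averaging (T1) over
$J$ with respect to $\nu$, we obtain
\[
LM_Y\ge2^{-1/2}\sum_{j\ge j_0}2^{j/2}\rho(t,\eps_{j+p})=2^{-(p+1)/2}\Theta_{j_0+p}(t).
\]
This proves \eqref{lower}.

\textbf{The category argument.} Fix $I$, a number $a$ with $0<a<\omega(I)$, and $\tau_0\in S$. Put
$J_k=[\tau_0-1/k,\tau_0+1/k]$. Since $\sup_I\Theta_n>a$ for every $n$, \eqref{lower} provides
$t_k\in I$ and a finite set $D_k\subset S\cap J_k$ such that
\[
Z_k=\max_{\tau\in D_k}\big(X_\tau(t_k)-X_{\tau_0}(t_k)\big)
\quad\text{satisfies}\quad\EE Z_k>c_1a .
\]
By the Gaussian Poincar\'e inequality, the variance of a maximum of jointly Gaussian variables is
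at most their largest variance. So $\Var Z_k\le4\sup_t\rho(t,1/k)^2\to0$, by \eqref{incr} and
Lemma \ref{basic}. Hence $\limsup_kZ_k\ge c_1a$ almost surely.

Let $\bar X_\tau$ be the average of $X_\tau$ over $I$; it is continuous in $\tau$. Almost surely
$X_\tau\in W_T$ for all $\tau$ in the countable set $\{\tau_0\}\cup\bigcup_kD_k$, and then
\[
Z_k\le2\sup_{\tau\in S\cap J_k}\osc_IX_\tau+\sup_{\tau\in S\cap J_k}|\bar X_\tau-\bar X_{\tau_0}|.
\]
The last term tends to $0$. Thus $\tau_0$ lies almost surely in the closure of
\[
O(I,a)=\{\tau\in S:\osc_IX_\tau>c_1a/3\}.
\]
This set is open in $S$ by lower semicontinuity. Letting $\tau_0$ run through a countable dense
subset of $S$, we see that it is almost surely dense.

Intersect the sets $O(I,a)$ over a countable base of intervals $I$ and all rational
$a\in(0,\omega(I))$. By Baire's theorem the result is a dense $G_\delta$ subset of $S$. On it,
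$\osc_IX_\tau\ge c_1\omega(I)/3$ for every $I$ in the base. Now \eqref{omega} gives (2) with
$c=1/(9L)$. The last assertion follows by taking for $\nu$ the Lebesgue measure on $[0,\infty)$.
\end{proof}

\subsection{The criterion}

\begin{thm}[\textbf{Quasi-regularity criterion}]\label{criterion}
Under {\rm(A1)--(A3)}, these four statements are equivalent.
\begin{enumerate}
\item[$(i)$] $\E_{L^2}$ is quasi-regular on $W_T$ with the uniform topology.
\item[$(ii)$] The set $L^2\setminus W_T$ has capacity zero in $L^2$.
\item[$(iii)$] Almost surely, $X$ is a continuous path in $W_T$.
\item[$(iv)$] $\Theta$ is finite and continuous on $[0,T]$.
\end{enumerate}
If they fail, then almost surely the set $\mathscr N=\{\tau\ge0:X_\tau\notin W_T\}$ is residual,
has Lebesgue measure zero and has Hausdorff dimension one.
\end{thm}

\begin{remark}
$(1)$ By Dini's theorem and the monotonicity of $\rho$ in $\eps$, $(iv)$ is equivalent to
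\[
\lim_{\delta\downarrow0}\ \sup_{t\in[0,T]}\int_0^\delta
\frac{\rho(t,\eps)}{\eps\sqrt{\log(1/\eps)}}\dd\eps=0 .
\]

$(2)$ The equivalence of $(iii)$ and $(iv)$ is the part that belongs to Fernique's theory
\cite{F90,T96}. For the dimension we use the known method of intersecting with an independent
random set; compare Khoshnevisan--Peres--Xiao \cite{KPX}.
\end{remark}

\begin{proof}[{\bf Proof of Theorem \ref{criterion}}]
$(iv)\Rightarrow(i)$. Combine Lemma \ref{chain} and Theorem \ref{capacity}.

$(i)\Rightarrow(ii),(iii)$. Let $K_n\subset W_T$ be compact with $\Cp(W_T\setminus K_n)\to0$. Each
$K_n$ is compact in $L^2$, and the two topologies agree on it. The open set $L^2\setminus K_n$
differs from $W_T\setminus K_n$ by a $\mu^F$-null set, so it has the same capacity. This gives
$(ii)$, and $(iii)$ follows from \eqref{hit}.

Suppose now that $(iv)$ fails. Then $\omega(t)>0$ for some $t$, and $\mathscr N$ is almost surely
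residual by Theorem \ref{oscillation}. Hence $(iii)$ fails, and so does $(ii)$, by \eqref{hit}.
Fubini's theorem gives $|\mathscr N|=0$ almost surely.

For the dimension, fix an integer $b\ge3$ and put $\beta=\log2/\log b$. Divide $[0,1]$ into $b$
equal closed intervals, keep two of them chosen uniformly at random, and repeat independently
inside each kept interval. Take the resulting compact set $S$ independent of $X$. It is the support
of a probability measure with $\nu(J)\le4|J|^\beta$. Also
$\PP(S\cap J\ne\emptyset)\le C_b|J|^{1-\beta}$ for every interval $J$, since a given $b$-adic
interval of generation $k$ is kept with probability $(2/b)^k$. By covering, $S$ almost surely misses
any fixed set of dimension less than $1-\beta$.

On the other hand, for each realization of $S$, Theorem \ref{oscillation} gives
$S\cap\mathscr N\ne\emptyset$ almost surely. The event $\{S\cap\mathscr N\ne\emptyset\}$ is analytic
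in $(X,S)$, so Fubini's theorem applies and yields $\dim\mathscr N\ge1-\beta$ almost surely. Let
$b\to\infty$.
\end{proof}

\section{Classes of kernels and time changes}

\subsection{Lebesgue measure as a majorizing measure}

In this section $r_j=r_j^m$ with $m=\mathrm dt+\delta_0$. The atom accounts for the pinning
$B^F_0=0$.

\begin{thm}[\textbf{Metric criterion}]\label{metric}
If $\mathrm dt+\delta_0$ is majorizing, then $\E_{L^2}$ is quasi-regular on $W_T$. The converse
holds if there is $\kappa>0$ such that
\begin{equation}\label{LND}
\Var\big(B^F_t\mid B^F_s:d(s,t)\ge r\big)\ge\kappa^2r^2
\qquad\text{whenever }0<r\le d(0,t).
\end{equation}
\end{thm}

\begin{proof}
Taking $g=1_{U(t,r)}/|U(t,r)|$, and then $g=0$, in \eqref{rho} gives
\begin{equation}\label{avg}
\rho(t,\eps)\le r+\sqrt{\eps/|U(t,r)|},\qquad\rho(t,\eps)\le d(0,t).
\end{equation}
The ball $U(t,r_j(t))$ either contains $0$ or has Lebesgue measure at least $\eps_j$. In both cases
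$\rho(t,\eps_{j+1})\le r_j(t)+\sqrt{\eps_j}$. So \eqref{Theta} converges uniformly when $m$ is
majorizing.

Assume \eqref{LND} and let $0<r<r_j(t)$. Then $|U(t,r)|<\eps_j$ and $r<d(0,t)$. Let $u$ be the
normalized component of $\phi_t$ orthogonal to $\{\phi_s:d(s,t)\ge r\}$, and put $h=K_Fu$. Then
$\|h\|_{\HH^F}\le1$, $h(t)\ge\kappa r$, $h^2\le C_T$, and $h=0$ outside $U(t,r)$. Inserting $h$ in
\eqref{dual} and letting $r\uparrow r_j(t)$, we get
\begin{equation}\label{rholow}
\rho(t,\eps_j)\ge\kappa(1+C_T)^{-1/2}\,r_j(t).
\end{equation}
Hence uniform convergence of \eqref{Theta} makes $m$ majorizing. Theorem \ref{criterion} and Dini's
theorem complete the proof.
\end{proof}

\begin{remark}\label{rmk}
$(1)$ If $d(s,t)\le C(\log(eT/|t-s|))^{-\alpha}$ with $\alpha>1/2$, then
$\sup_tr_j(t)=O(2^{-\alpha j})$, and $m$ is majorizing. This covers $B^H$ for all $H\in(0,1)$. It
also covers every kernel of \cite{WW} whose Ornstein--Uhlenbeck form is closable and has a spectral
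gap, since then $d(s,t)\le C|t-s|^{1/2}$ by \cite[Theorem 3.13]{WW}.

$(2)$ Pitt \cite[Lemma 7.1]{P} proved that
$\Var(B^H_t\mid B^H_s:|s-t|\ge r)\ge c_Hr^{2H}$ for $0<r\le t$, with $c_H>0$. Thus $B^H$ satisfies
\eqref{LND}. So does $B^H\circ\theta$ for every increasing homeomorphism $\theta$ of $[0,T]$, because
\eqref{LND} does not depend on the parametrization.

$(3)$ The converse fails without \eqref{LND}. Let $T=1$ and $B^F_t=f(t)B_t$, where
$f(t)=1+(1-\log(1-t))^{-1/4}$. Replacing $g$ by $f(t)g/f$ in \eqref{rho} shows that $\rho$ is at most
a constant times its Brownian counterpart. So $\E_{L^2}$ is quasi-regular on $W_1$, although
$r_j(1)\ge(1+2^j\log2)^{-1/4}$.
\end{remark}

\begin{counterexample}[\textbf{A diffusion that leaves path space}]\label{counter}
Let $T=1$, $H\in(0,1)$, $a>0$, and
\[
\theta(t)=1-\big(1-\log(1-t)\big)^{-a},\qquad
F(t,s)=K_H\big(\theta(t),\theta(s)\big)\sqrt{\theta'(s)}\,1_{\{s<t\}} .
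\]
This Volterra kernel satisfies {\rm(A1)--(A3)}, and $\E_{L^2}$ is quasi-regular on $W_1$ if and only
if $aH>1/2$. If $aH\le1/2$, then almost surely, for a residual set of $\tau$, the state $X_\tau$ is
essentially unbounded in every neighborhood of $t=1$.
\end{counterexample}

\begin{proof}
A change of variables shows that $B^F$ has the law of $B^H\circ\theta$. The space $\HH^{K_H}$ contains
$C_c^\infty(0,1)$, and $\theta$ is a smooth diffeomorphism of $[0,1)$. So $\HH^F$ contains
$C_c^\infty(0,1)$, and (A3) holds.

The function $u\mapsto(1-\log u)^{-a}$ is concave near $0$ and Lipschitz away from $0$. Hence
\[
d(s,t)=|\theta(t)-\theta(s)|^H\le C(1-\log|t-s|)^{-aH},
\]
and Remark \ref{rmk}(1) applies when $aH>1/2$. On the other hand, $r_j(1)=(1+2^j\log2)^{-aH}$. If
$aH\le1/2$, then \eqref{rholow} gives $\Theta(1)=\infty$. Thus $\omega(1)=\infty$, and Theorems
\ref{oscillation} and \ref{criterion} apply.
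\end{proof}

The choice $H=1/2$, $a=1$ gives \eqref{mart}. These kernels also satisfy the standing assumptions of
\cite{WW}, so the enlargement of the state space made there cannot be avoided in general.

The next result limits how badly the criterion can fail, and shows that it cannot fail in the
homogeneous cases.

\begin{thm}[\textbf{Integrability and homogeneous kernels}]\label{homog}
$(1)$ For every $a>0$ we have $\int_0^Te^{a\Theta(t)^2}\dd t<\infty$. Almost surely,
$\int_0^Te^{aX_\tau(t)^2}\dd t<\infty$ for all $\tau\ge0$ and all $a>0$.

$(2)$ Suppose that $B^F$ extends to a continuous centered Gaussian process on $[0,T+b]$ for some $b>0$,
and that $t\mapsto d(t,t+h)$ is nondecreasing for every $h>0$. Then $\E_{L^2}$ is quasi-regular on
$W_T$. The monotonicity holds for stationary increments and for $F(t,s)=k(t-s)1_{\{s<t\}}$.
\end{thm}

\begin{proof}
Let $N_j$ be the union of all balls centered in $\Lambda_j$ whose Lebesgue measure is less than
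$\eps_{j+1}$. Balls with a common center are nested, so $|N_j|\le\eps_{j+1}/\eps_j=\eps_j$. The ball
$U(\pi_jt,d(t,\Lambda_j))$ contains $t$ and lies in $U(t,2q_j(t))$. Therefore
\begin{equation}\label{ae}
|U(t,2q_j(t))|\ge\eps_{j+1},\qquad t\notin N_j .
\end{equation}
This step uses only the continuity of the process.

$(1)$ By \eqref{avg} and \eqref{ae}, $\rho(t,\eps_{j+2})\le2q_j(t)+\eps_j\le3q_j(t)$ for $t\notin N_j$.
Thus $\Theta_{n+2}\le6\eta_0$ outside a set of measure at most $2\eps_n$. It follows that
\[
|\{\Theta>b_n\}|\le2\cdot2^{-2^n},\qquad
b_n=6\eta_0+\sum_{j<n+2}2^{j/2}\sup_t\rho(t,\eps_j).
\]
By Lemma \ref{basic}, $b_n=o(2^{n/2})$. Hence $\sum_n2^{-2^n}e^{ab_{n+1}^2}<\infty$, which proves the first
claim. Almost surely every $X_\tau$ lies in some $\Gamma_n$, so the second follows from \eqref{envelope}.

$(2)$ We may assume $b\le T/2$. Put $v(r)=|\{0\le h\le b:d(T,T+h)\le r\}|$. By monotonicity, a ball of
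radius $r$ in $[0,T]$ has measure at least $v(r)$, and a ball of radius $r$ in $[T,T+b]$ has measure at most
$2v(r)$.

Apply \eqref{ae} to the process on $[T,T+b]$, at a point that lies in only finitely many of the sets $N_j$.
We obtain numbers $u_j$ with $\sum2^{j/2}u_j<\infty$ and $v(u_j)\ge\eps_{j+1}/2\ge\eps_{j+2}$ for large $j$.
Hence $\sup_{t\le T}r_{j+2}(t)\le u_j$ for large $j$, and Theorem \ref{metric} applies. For a convolution
kernel, with $k=0$ on $(-\infty,0]$, monotonicity follows from
$d(t,t+h)^2=\int_0^{t+h}(k(u)-k(u-h))^2\dd u$.
\end{proof}

\subsection{Time changes}

Let $\mathscr T$ be the set of increasing homeomorphisms of $[0,T]$. With the uniform topology it is a Polish
space. The process $B^F\circ\theta$ has the kernel $F_\theta(t,s)=F(\theta(t),s)$. We mark the objects attached
to this kernel by a superscript $\theta$.

\begin{thm}[\textbf{Time change theorem}]\label{clock}
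Suppose that $\HH^F$ is uniformly dense in $\{\gamma\in W_T:\gamma_0=0\}$, as it is for $F=K_H$. Then every
$F_\theta$ satisfies {\rm(A1)--(A3)}, and the following hold.

$(1)$ For a dense set of $\theta\in\mathscr T$, the form $\E^\theta_{L^2}$ is quasi-regular on $W_T$.

$(2)$ For a residual set of $\theta\in\mathscr T$, we have $\omega^\theta\equiv\infty$. For each such $\theta$,
almost surely, $X^\theta_\tau$ is essentially unbounded on every interval for a residual set of $\tau$.
\end{thm}

\begin{proof}
The map $h\mapsto h\circ\theta$ is an isometry from $\HH^F$ onto $\HH^{F_\theta}$. It preserves uniform density,
which gives (A3). Assumptions (A1) and (A2) are clear.

$(1)$ Let $m_\theta$ be the measure with distribution function $\theta^{-1}$. The $d^\theta$-ball of radius $r$
around $t$ has Lebesgue measure $m_\theta(U(\theta(t),r))$. By mixing the normalized Lebesgue measures on the
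balls $U(s,2^{-j})$, choose a nonatomic probability measure $m_*$ with
\[
m_*(U(s,2^{-j}))\ge2^{-j-1}\eps_j,\qquad s\in\Lambda_j,\ j\ge0.
\]
Given $\theta_0\in\mathscr T$ and $0<\alpha<1$, the measure $(1-\alpha)m_{\theta_0}+\alpha Tm_*$ equals $m_\theta$
for some $\theta\in\mathscr T$, and $\theta\to\theta_0$ as $\alpha\to0$. For all large $j$ and all $x$,
\[
m_\theta(U(x,q_j(x)))\ge\alpha T2^{-j-1}\eps_j\ge\eps_{j+1}.
\]
So $r^\theta_{j+1}(t)\le q_j(\theta(t))$, and Theorem \ref{metric} applies.

$(2)$ Fix $x\in(0,T)$. By \eqref{dual},
\begin{equation}\label{lsc}
\rho^\theta(\theta^{-1}(x),\eps)^2=\sup_{0\ne h\in\HH^F}
\frac{h(x)^2}{\|h\|_{\HH^F}^2+\eps^{-1}\|h\circ\theta\|_2^2}.
\end{equation}
This is lower semicontinuous in $\theta$. Hence the sets
$O_{x,k}=\{\theta:\Theta^\theta(\theta^{-1}(x))>k\}$ are open.

To see that they are dense, take $\theta_0\in\mathscr T$ and a partition $0=t_0<\dots<t_N=T$ with
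$\theta_0(t_i)\ne x$ for all $i$. Evaluation at finitely many distinct points of $(0,T]$ is a linear map on $\HH^F$
with dense range, so it is onto. Thus some $h\in\HH^F$ has $h(x)=1$ and $h(\theta_0(t_i))=0$ for all $i$. Choose
$\theta_l\in\mathscr T$, $l\ge1$, which agree with $\theta_0$ at every $t_i$ and converge pointwise to
$\theta_0(t_i)$ on $[t_i,t_{i+1})$. Then $\|h\circ\theta_l\|_2\to0$, and \eqref{lsc} gives
\[
\liminf_{l\to\infty}\rho^{\theta_l}(\theta_l^{-1}(x),\eps_j)\ge\|h\|_{\HH^F}^{-1}\qquad\text{for every }j.
\]
So $\theta_l\in O_{x,k}$ for large $l$. If the partition is fine, all the $\theta_l$ are uniformly close to
$\theta_0$.

Intersect the sets $O_{x,k}$ over rational $x$ and integer $k$. For $\theta$ in this residual set,
$\Theta^\theta=\infty$ on a dense subset of $[0,T]$, so $\omega^\theta\equiv\infty$. Theorem \ref{oscillation} gives
the last claim.
\end{proof}

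\section{Riemannian path space}

In this section we apply Theorem \ref{capacity} to a non-Gaussian measure. Let $M$ be a complete connected
Riemannian manifold with Ricci curvature bounded below. Let $\mu_o$ be Wiener measure on the space $W_o(M)$ of
continuous paths on $[0,T]$ starting at $o$. The $L^2$ form is defined on cylinder functions as in Section 1, with
$\partial_2g_i$ replaced by the Riemannian gradient. R\"ockner--Wu--Zhu--Zhu \cite{RWZZ} proved that it is closable,
and that its closure is quasi-regular on a completion of $W_o(M)$.

\begin{thm}[\textbf{Quasi-regularity in the uniform topology}]\label{manifold}
For such $M$, the $L^2$ form of $\mu_o$ is quasi-regular on $W_o(M)$ with the uniform distance.
\end{thm}

\begin{proof}
Take the Brownian kernel $F(t,s)=1_{\{s<t\}}$. Then $\sigma(g)=\|\bar g\|_2$, where $\bar g(s)=\int_s^Tg$. By Remark
\ref{rmk}(1) and the proof of Theorem \ref{metric}, $\Theta$ is finite and continuous. So the sets $\Gamma_n$ are
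compact in $W_T$.

Let $f\in C^\infty(M)$ satisfy
\begin{equation}\label{f}
f(o)=0,\qquad|\nabla f|\le1/2,\qquad|\Delta f|\le2/\sqrt T,
\end{equation}
and put $\iota_f(\gamma)=f\circ\gamma$. Condition \eqref{B1} follows from the chain rule, after a truncation if $f$ is
unbounded. By It\^o's formula,
\[
\ell_g=\int_0^T\bar g(s)\dd M^f_s+\frac12\int_0^T\bar g(s)\Delta f(\gamma_s)\dd s,
\]
where $M^f$ is a continuous martingale with $\mathrm d\langle M^f\rangle_s\le\mathrm ds/4$. The second term is at most
$\sigma(g)$ in absolute value. The exponential martingale inequality gives
\[
\mu_o\big(|\ell_g|>u\sigma(g)\big)\le2e^{-2(u-1)^2}\le2e^{-u^2/2},\qquad u\ge2 .
\]
So \eqref{B2} holds with $C=e^2$, and $\Cp(W_o(M)\setminus\iota_f^{-1}\Gamma_n)\to0$.

A complete manifold with Ricci curvature bounded below carries a smooth proper function $f_0$ with bounded gradient and
bounded Laplacian \cite[Chapter I, Theorem 4.2]{SY}. Choose also $f_1,f_2,\ldots\in C_c^\infty(M)$ separating the points
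of $M$. After affine normalizations, all the $f_i$ satisfy \eqref{f}. Given $\delta>0$, subadditivity provides integers
$n_i$ such that the closed set
\[
K=\bigcap_{i\ge0}\iota_{f_i}^{-1}\Gamma_{n_i}
\]
satisfies $\Cp(W_o(M)\setminus K)<\delta$. Since $f_0$ is proper, all paths in $K$ stay in one compact set
$M_0\subset M$. The map $(f_i)_{i\ge0}$ embeds $M_0$ in $\R^{\mathbb N}$, and each family
$\{f_i\circ\gamma:\gamma\in K\}$ is equicontinuous. So $K$ is equicontinuous, and it is compact by the Arzel\`a--Ascoli
theorem.
\end{proof}

\end{document}
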